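\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[margin=1in]{geometry}

\newcommand\real{\mathbb{R}}
\newcommand\esp{\mathbb{E}}
\newcommand\prob{\mathbb{P}}
\newcommand\indica{\mathbb{I}}
\newcommand\var{\operatorname{Var}}
\newcommand\argmax{\operatorname*{argmax}}
\newcommand\bx{\mathbf{x}}
\newcommand\bh{\mathbf{h}}
\newcommand\bk{\mathbf{k}}
\newcommand\bbe{\boldsymbol{\beta}}
\newcommand\bga{\boldsymbol{\gamma}}
\newcommand\bchi{\boldsymbol{\chi}}
\newcommand\bSi{\boldsymbol{\Sigma}}
\newcommand\wbbe{\widehat{\bbe}}
\newcommand\wbh{\widehat{\bh}}
\newcommand\wF{\widehat{F}}
\newcommand\wJ{\widehat{J}}
\newcommand\wc{\widehat{c}}
\newcommand\wnu{\widehat{\nu}}
\newcommand\itX{\mathcal{X}}
\newcommand\trasp{^{\top}}
\newcommand\conv{\mathrm{conv}}
\newcommand\convdist{\stackrel{d}{\longrightarrow}}
\newcommand\convprob{\stackrel{p}{\longrightarrow}}
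\newcommand\noi{\medskip\noindent}
\newcommand\fin{\hfill$\square$}

\begin{document}

\title{The optimal cut--off of the convolution--based ROC curve with missing biomarkers: from the cube--root to the root--$n$ rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the cut--off that maximizes the Youden index of the convolution--based ROC curve of Bianco, Boente, Gonz\'alez--Manteiga and P\'erez--Gonz\'alez. The biomarkers are missing at random and follow linear models with bounded covariates and independent errors. Assuming regular error densities and a non--degenerate maximum, we find the exact rate of this estimator for every covariate distribution. Although no smoothing is used, the rate is $n^{-1/2}$ if and only if the regression index has a square integrable density in both populations. It is $n^{-1/3}$ if and only if one of the two indices has an atom, and every intermediate power occurs. The limits are normal in the first case. Otherwise they are, possibly along subsequences, maximizers of Gaussian processes with parabolic drift, among them fractional Brownian motions. For each design, the rate is minimax over error densities that are Lipschitz on average along the index. A single confidence interval is asymptotically valid in all these regimes.
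\end{abstract}

\section{Introduction}\label{intro}

A Receiver Operating Characteristic (ROC) curve describes a diagnostic marker at all thresholds at once, but to use the marker one threshold has to be chosen. Let $F_D$ and $F_H$ be the distribution functions of the marker among diseased and healthy subjects, so that $\mbox{ROC}(p)=1-F_D(F_H^{-1}(1-p))$. The most common choice, due to Youden (1950), is the maximizer $c$ of
$$J(t)=F_H(t)-F_D(t)\,.$$
It corresponds to the point of the curve that is farthest above the diagonal, where the slope equals one.

Since it is defined by a slope, $c$ is harder to estimate than the curve. With $n$ observations, the maximizer of the empirical version of $J$ has rate $n^{-1/3}$, and kernel smoothing does not restore the rate $n^{-1/2}$ (Hsieh and Turnbull, 1996). This is an instance of the cube--root phenomenon of Chernoff (1964) and Kim and Pollard (1990); see also Merkl and Mohammadi (2007) for lower bounds in threshold estimation. Root--$n$ estimators are available under parametric models for the marker (Fluss \textsl{et al.}, 2005; de Paula \textsl{et al.}, 2026) or for the ratio of its two densities (Yuan \textsl{et al.}, 2021; Liu \textsl{et al.}, 2026).

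For biomarkers missing at random, Bianco \textsl{et al.} (2022) estimate $F_D$ and $F_H$ by fitting a regression on auxiliary covariates and convolving the empirical distributions of the residuals and of the fitted values, following M\"uller (2009) and Sued and Yohai (2013). They prove that the resulting ROC curve is uniformly consistent. They also notice that this step function looks rather smooth. In their simulation, a discretized integral of the squared slope equals $2.74$ for the empirical curve, $1.34$ for the convolution--based one and $1.04$ for the true one. This suggests the following question: \textsl{is the convolution--based curve smooth enough for its own optimal cut--off to escape the cube--root rate?}

In this paper, we answer this question for linear models with bounded covariates, under the regularity conditions listed in Section \ref{sec:results}. The answer depends only on how often two subjects have nearly the same value of the regression function. If $u$ and $u'$ are these values for two independent subjects of a population, and $V(r)$ is the sum over both populations of $\esp(r-|u-u'|)_+$, the exact rate $r_n$ solves
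$$n\,r_n^4=V(r_n)\,.$$
No density or other regularity is required of the covariates. We also derive the limit laws, a matching lower bound for each design, and a confidence interval that does not require knowing the rate.

The closest earlier results concern density estimation. Frees (1994) found that the density of a sum of independent observations may be estimable at rate $n^{-1/2}$. For the density of a regression response, kernel--based convolution estimators with this rate were given by Escanciano and Jacho--Ch\'avez (2012), St{\o}ve and Tj{\o}stheim (2012), Schick and Wefelmeyer (2013) and, with missing responses, M\"uller (2012). Such estimators are known to slow down at power singularities (Schick and Wefelmeyer, 2009) and at flat points of the regression function (Wefelmeyer, undated). These works make a root--$n$ cut--off plausible for smooth designs, as the crossing point of two density estimates with suitable bandwidths. The estimator studied here involves no bandwidth, our condition for the root--$n$ rate is necessary as well as sufficient, and discrete, singular and mixed designs are treated together. That averaging over pairs can regularize a discontinuous criterion was used by Sherman (1993) for the maximum rank correlation estimator. Maximizers of fractional Brownian motion with drift appear in other problems, for instance in McKeague and Sen (2010).

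Section \ref{sec:proposal} defines the estimator and the rate. The asymptotic results are stated in Section \ref{sec:results}, and Section \ref{sec:examples} works out some designs. Proofs are given in the Appendix.

\section{The estimator}\label{sec:proposal}

\subsection{The convolution--based cut--off}

For $i=D,H$, let $(y_{i,j},\bx_{i,j},\delta_{i,j})$, $1\le j\le n_i$, be independent copies of $(y_i,\bx_i,\delta_i)$. The two samples are independent and $n=n_D+n_H$. The covariate $\bx_{i,j}\in\real^{d_i}$ is always recorded, and the biomarker $y_{i,j}$ is recorded when $\delta_{i,j}=1$. Throughout, we assume that
\begin{equation}\label{model}
y_i=\bbe_i\trasp\bx_i+\epsilon_i\,,\qquad \prob(\delta_i=1\,|\,y_i,\bx_i)=\prob(\delta_i=1\,|\,\bx_i)\,,
\end{equation}
where $\epsilon_i$ is independent of $\bx_i$ and has an unknown density $g_i$. It follows that $\epsilon_i$ is independent of $(\bx_i,\delta_i)$. The intercept is absorbed in $\epsilon_i$, and $\bx_i$ may contain transformations of the original variables. We call $u_i=\bbe_i\trasp\bx_i$ the \textsl{index}, denote its law by $\nu_i$ and put $p_i=\prob(\delta_i=1)$. The marker has density $f_i(t)=\esp\, g_i(t-u_i)$.

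Given an estimator $\wbbe_i$, and with $m_i=\sum_j\delta_{i,j}$, the estimator of $F_i$ considered by Bianco \textsl{et al.} (2022) is
$$\wF_{i,\conv}(t)=\frac1{m_i\,n_i}\sum_{j=1}^{n_i}\sum_{\ell=1}^{n_i}\delta_{i,j}\,
\indica\left\{\wbbe_i\trasp\bx_{i,\ell}+y_{i,j}-\wbbe_i\trasp\bx_{i,j}\le t\right\},$$
taken to be $0$ if $m_i=0$. We define $\wc$ as any measurable maximizer over $\real$ of the step function
$$\wJ(t)=\wF_{H,\conv}(t)-\wF_{D,\conv}(t)\,.$$

\subsection{The rate attached to a design}

For a probability measure $\nu$ on $\real$ and independent $u,u'\sim\nu$, define
\begin{equation}\label{defV}
V_\nu(r)=\int\nu\big((z,z+r]\big)^2\,dz=\esp\,(r-|u-u'|)_+\,,\qquad r>0\,.
\end{equation}
The two expressions agree by Fubini's theorem. Let $V=V_{\nu_D}+V_{\nu_H}$ and let $r_n$ be the smallest positive solution of
\begin{equation}\label{defr}
n\,r^4=V(r)\,.
\end{equation}
We say that the design is \textsl{regular} if $\nu_D$ and $\nu_H$ have densities $q_D,q_H\in L^2(\real)$. We write $a_n\asymp b_n$ when $a_n/b_n$ is bounded away from zero and infinity.

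\noi\textbf{Proposition 2.1.} \textsl{Assume that $|u_D|,|u_H|\le L$ and $n\ge2$. Then $r_n$ is well defined and $\{(L+1)n\}^{-1/2}\le r_n\le(2/n)^{1/3}$. For fixed $\nu_D$ and $\nu_H$, as $n\to\infty$,}
\begin{itemize}
\item[a)] \textsl{$r_n\asymp n^{-1/2}$ if the design is regular, and $n^{1/2}r_n\to\infty$ otherwise;}
\item[b)] \textsl{$r_n\asymp n^{-1/3}$ if $\nu_D$ or $\nu_H$ has an atom, and $n^{1/3}r_n\to0$ otherwise.}
\end{itemize}

\section{Asymptotic results}\label{sec:results}

We begin with a finite sample bound that is uniform over the covariate distributions. For a function $g$, put $\omega_g(z,r)=\sup_{|e|\le r}|g(z+e)-g(z)|$. In the following conditions $L\ge1$ is a constant and $i=D,H$.

\begin{enumerate}[label=\textbf{C\arabic*}]
\item\label{C1} $\|\bx_i\|\le1$, $\|\bbe_i\|\le L$, $d_i\le L$, $p_i\ge1/L$ and $n_i\ge n/L$.
\item\label{C2} $g_i$ is continuous, $g_i\le L$ and $\sup_t\esp\,\omega_{g_i}(t-u_i,r)\le L\,r$ for all $r>0$.
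\item\label{C3} $J(c)-J(t)\ge\min\{(t-c)^2,1\}/L$ for all $t\in\real$.
\end{enumerate}

Any bounded covariate can be rescaled to satisfy \ref{C1}. The propensity need not be bounded away from zero. Condition \ref{C2} says that $g_i$ is Lipschitz on average along the index, and it holds, for some $L$, for every Lipschitz density. Condition \ref{C3} says that the maximum is well separated and non--degenerate.

\noi\textbf{Theorem 3.1.} \textsl{Under \eqref{model} and \ref{C1} to \ref{C3}, there is a constant $C$, depending only on $L$, such that for any estimators $\wbbe_i$ and all $1\le b\le M$,}
$$\prob\left(|\wc-c|>M r_n\right)\le C\,b\left(\frac1M+\frac1{n^{1/3}}\right)+\sum_{i=D,H}\prob\left(\|\wbbe_i-\bbe_i\|>b\,r_n\right).$$
\textsl{In particular, if $\wbbe_i-\bbe_i=O_\prob(n^{-1/2})$, then $\wc-c=O_\prob(r_n)$ and $J(c)-J(\wc)=O_\prob(r_n^2)$.}

\medskip
Thus, for a regular design, the loss in sensitivity plus specificity caused by using $\wc$ instead of $c$ is $O_\prob(1/n)$. To obtain limit distributions, we need two further conditions.

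\begin{enumerate}[label=\textbf{C\arabic*}]
\setcounter{enumi}{3}
\item\label{C4} The law of $(y_i,\bx_i,\delta_i)$ does not depend on $n$, $n_i/n\to\tau_i\in(0,1)$, and $g_i$ is positive with a bounded and uniformly continuous derivative.
\item\label{C5} $\wbbe_i-\bbe_i=n_i^{-1}\sum_j\bchi_i(\bx_{i,j},\delta_{i,j},\epsilon_{i,j})+o_\prob(n^{-1/2})$, where $\bchi_i=\bchi_i(\bx_i,\delta_i,\epsilon_i)$ is square integrable and $\esp(\bchi_i\,|\,\epsilon_i)=\mathbf 0$.
\end{enumerate}

Condition \ref{C4} implies \ref{C2} after enlarging $L$. Let $\overline\bx_i$ and $\bSi_i$ be the mean and covariance matrix of $\bx_i$ given $\delta_i=1$. If $\bSi_i$ is non--singular and $\esp\epsilon_i^2<\infty$, least squares with an intercept on the complete cases satisfies \ref{C5}, with $\bchi_i=\delta_i\,p_i^{-1}\bSi_i^{-1}(\bx_i-\overline\bx_i)(\epsilon_i-\esp\epsilon_i)$.

Under \ref{C3} and \ref{C4}, $\kappa=-J''(c)/2$ is positive. Define $\bga_i=\esp\{g_i'(c-u_i)(\bx_i-\overline\bx_i)\}$ and the following weighted version of $V$,
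$$W(r)=\sum_{i=D,H}\frac{1}{\tau_i\,p_i}\int g_i(c-z)\,\nu_i\big((z,z+r]\big)^2\,dz\,.$$
Let $a_n$ be the smallest positive solution of $n\,\kappa^2a^4=W(a)$.

\noi\textbf{Theorem 3.2.} \textsl{Assume \eqref{model}, \ref{C1} and \ref{C3} to \ref{C5}.}
\begin{itemize}
\item[a)] \textsl{If the design is regular, then $\sqrt n\,(\wc-c)\convdist N(0,\sigma^2)$, where $\sigma^2=(2\kappa)^{-2}\sum_i\var(\phi_i)/\tau_i>0$ and}
$$\phi_i=\frac{\delta_i}{p_i}\left\{q_i(c-\epsilon_i)-f_i(c)\right\}+g_i(c-u_i)-f_i(c)-\bga_i\trasp\bchi_i\,.$$
\item[b)] \textsl{If the design is not regular, then $a_n\asymp r_n$, and every subsequence has a further subsequence along which $W(a_ns)/W(a_n)$ has a limit $w(s)$ for all $s\ge0$. Along any such subsequence,}
$$\frac{\wc-c}{a_n}\convdist\argmax_{s\in\real}\left\{B_w(s)-s^2\right\},$$
\textsl{where $B_w$ is a continuous centred Gaussian process with $B_w(0)=0$ and $\var\{B_w(s)-B_w(s')\}=w(|s-s'|)$. The maximizer is almost surely unique, and its law is symmetric with no atom at $0$.}
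\end{itemize}

If, in b), $W$ is regularly varying at zero with index $2\alpha$, then $w(s)=s^{2\alpha}$ along the whole sequence and $B_w$ is a fractional Brownian motion with Hurst index $\alpha\in[1/2,1]$.

The next result shows that $r_n$ is the exact rate, and answers the question of the Introduction. Its last part applies the sample splitting interval of Kuchibhotla \textsl{et al.} (2024), which only needs the estimator to be asymptotically median unbiased.

\noi\textbf{Corollary 3.1.} \textsl{Under the assumptions of Theorem 3.2, the following hold.}
\begin{itemize}
\item[a)] \textsl{$\lim_{\eta\to0}\limsup_n\prob(|\wc-c|\le\eta\,r_n)=0$.}
\item[b)] \textsl{$\sqrt n\,(\wc-c)=O_\prob(1)$ if and only if the design is regular, and $n^{1/3}(\wc-c)\convprob0$ if and only if neither $\nu_D$ nor $\nu_H$ has an atom.}
\item[c)] \textsl{Fix $K\ge2$, split each sample into $K$ blocks of size $\lfloor n_i/K\rfloor$, and let $\wc_k$ be the estimator computed, together with its regression coefficients, from the $k$--th pair of blocks. The interval $[\min_k\wc_k,\max_k\wc_k]$ has length $O_\prob(r_n)$ and contains $c$ with probability tending to $1-2^{1-K}$.}
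\end{itemize}

One may wonder whether the slow rates for irregular designs are a defect of $\wc$. Under the smoothness required in Theorem 3.1, they are not. Fix $\bbe_i$ and the laws of $(\bx_i,\delta_i)$, and let $\mathcal P(L)$ be the set of pairs $g=(g_D,g_H)$ that satisfy \ref{C2}, \ref{C3} and $\int e^2g_i(e)\,de\le L$. We write $c(g)$ for the corresponding cut--off.

\noi\textbf{Theorem 3.3.} \textsl{Assume \eqref{model} and \ref{C1}, and let $g$ be a pair with finite second moments for which \ref{C3} and \ref{C4} hold. There are constants $L'$ and $\eta>0$, and pairs $g^{(n)}$ converging uniformly to $g$, such that for all large $n$ both $g$ and $g^{(n)}$ belong to $\mathcal P(L')$ and}
$$\inf_{T_n}\ \max_{g^\star\in\{g,\,g^{(n)}\}}\prob_{g^\star}\left(|T_n-c(g^\star)|\ge\eta\,r_n\right)\ge\frac14\,.$$
\textsl{The infimum is over all estimators, including those that use $\bbe_i$ and the laws of $(\bx_i,\delta_i)$. If $\sup_z\nu_i([z,z+r])=O(V(r)/r)$ as $r\to0$, for $i=D,H$, the densities in $g^{(n)}$ are also uniformly Lipschitz in the ordinary sense.}

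\medskip
A suitable $g$ exists for every design, after enlarging $L$. Indeed, if $\epsilon_H\sim N(0,s^2)$ and $\epsilon_D\sim N(s,s^2)$, then $t\mapsto J(st)$ and its first two derivatives converge uniformly, as $s\to\infty$, to those of $\Phi(t)-\Phi(t-1)$. Moreover, if $\bSi_D$ and $\bSi_H$ are non--singular, Chebyshev's inequality given the design shows that least squares is root--$n$ consistent uniformly over $\mathcal P(L')$. For every such design, Theorems 3.1 and 3.3 therefore show that $r_n$ is the minimax rate over $\mathcal P(L')$, with no logarithmic gap, and that $\wc$ attains it.

The lower bound concerns this class. When the design is not regular and more smoothness is imposed on the errors, a smoothed estimator may converge faster than $r_n$.

\section{Some examples}\label{sec:examples}

In the first four examples we assume the conditions of Theorem 3.2.

\noi\textsl{One continuous covariate.} Suppose that, in each population, some covariate with a non--zero coefficient has a uniformly bounded conditional density given the others. Then $q_i$ is bounded, the design is regular and $\wc$ is asymptotically normal at rate $n^{-1/2}$. For least squares, the three parts of $\phi_i$ are uncorrelated, so that
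$$\var(\phi_i)=\frac{\var\{q_i(c-\epsilon_i)\}}{p_i}+\var\{g_i(c-u_i)\}+\frac{\var(\epsilon_i)}{p_i}\,\bga_i\trasp\bSi_i^{-1}\bga_i\,.$$

\noi\textsl{Atoms.} If an index has atoms, as happens with categorical or zero--inflated covariates, dominated convergence gives
$$\frac{W(r)}r\to w_0=\sum_{i=D,H}\frac1{\tau_i\,p_i}\sum_z g_i(c-z)\,\nu_i(\{z\})^2>0\,.$$
Hence $(n\kappa^2/w_0)^{1/3}(\wc-c)$ converges to Chernoff's distribution. The continuous parts of the indices do not contribute to $w_0$.

\noi\textsl{A flat point of the regression function.} Let $u_i=\beta_i\,\xi^k$, with $\beta_i>0$, $\xi$ uniform on $(0,1)$ and $k\ge1$ real. The design is regular when $k<2$. For $k>2$, the change of variable $z=rv$ and dominated convergence give
$$W(r)\sim r^{1+2/k}\sum_{i=D,H}\frac{g_i(c)}{\tau_i\,p_i\,\beta_i^{2/k}}\int\left\{(v+1)_+^{1/k}-v_+^{1/k}\right\}^2dv\,.$$
The rate is $n^{-k/(3k-2)}$, and $B_w$ is a fractional Brownian motion with Hurst index $1/2+1/k$. Every exponent between $1/3$ and $1/2$ arises in this way; a cubic gives $n^{-3/7}$. For $k=2$, the integrand behaves as $1/(4v)$ and $W(r)$ is equivalent to a multiple of $r^2\log(1/r)$. Then $a_n\asymp(\log n/n)^{1/2}$, $B_w$ is a random line and $(\wc-c)/a_n\convdist N(0,1/4)$.

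\noi\textsl{A singular index.} If both indices have the Cantor distribution, then $V(r)\asymp r^{1+\lambda}$ with $\lambda=\log2/\log3$, and the exact rate is $n^{-1/(3-\lambda)}$. Here, as in the first two examples, the last assertion of Theorem 3.3 applies.

\noi\textsl{A weak covariate.} Theorem 3.1 allows the model to change with $n$. If the covariate is uniform on $(0,1)$ and both slopes equal $\beta_n>0$, then $V(r)\le2\min(r,r^2/\beta_n)$. Under \ref{C1} to \ref{C3}, with root--$n$ consistent slopes, we obtain $\wc-c=O_\prob(\min\{n^{-1/3},(n\beta_n)^{-1/2}\})$. The cube--root rate is thus improved as soon as $n^{1/3}\beta_n\to\infty$.

\medskip
All our results take model \eqref{model} to be correct. They do not cover nonparametric regression fits or unbounded covariates, such as the normal ones simulated by Bianco \textsl{et al.} (2022), and we have not studied the finite sample behaviour numerically.

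\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\appendix
\section{Appendix}

The letter $C$ denotes a constant that may change from line to line. Up to the end of the proof of Theorem 3.1 it depends only on $L$. Afterwards it may also depend on the fixed model. The norm of $L^2(\real)$ is denoted by $\|\cdot\|_2$, and VW stands for van der Vaart and Wellner (1996).

\noi\textbf{Lemma A.1.} \textsl{Let $u,u'\sim\nu$ be independent.}
\begin{itemize}
\item[a)] \textsl{$V_\nu$ is continuous, $V_\nu(r)/r$ is non--decreasing, and $V_\nu(sr)\le4s^2V_\nu(r)$ for $s\ge1$.}
\item[b)] \textsl{$\sup_z\prob(|u-u'-z|\le r)\le4V_\nu(r)/r$. In particular, $\sup_z\nu([z,z+r])^2\le4V_\nu(r)/r$.}
\item[c)] \textsl{If $|u|\le L$, then $r^2/(2L+r)\le V_\nu(r)\le r$.}
\item[d)] \textsl{As $r\to0$, $V_\nu(r)/r\to\prob(u=u')$. Moreover, $V_\nu(r)/r^2\to\|q\|_2^2$ if $\nu$ has a density $q\in L^2$, and $V_\nu(r)/r^2\to\infty$ otherwise.}
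\item[e)] \textsl{If $\wnu$ is the empirical measure of $N$ independent draws from $\nu$, then $\esp\int\{(\wnu-\nu)((z,z+r])\}^2dz\le r/N$ and $\esp V_{\wnu}(r)\le V_\nu(r)+r/N$.}
\end{itemize}

\noindent\textsc{Proof.} The identity $V_\nu(r)/r=\esp(1-|u-u'|/r)_+$ gives the first two claims in a), the upper bound in c) and the first limit in d). Covering an interval of length $sr$ by $\lceil s\rceil$ intervals of length $r$, Minkowski's inequality yields $V_\nu(sr)\le\lceil s\rceil^2V_\nu(r)$, which completes a). For b), the Cauchy--Schwarz inequality gives
\begin{align*}
r\,\prob(|u-u'-z|\le r)&\le\esp(2r-|u-u'-z|)_+\\
&=\int\nu((v+z,v+z+2r])\,\nu((v,v+2r])\,dv\le V_\nu(2r)\le4V_\nu(r)\,.
\end{align*}
The function $z\mapsto\nu((z,z+r])/r$ is the density of $u-r\xi$, with $\xi$ uniform on $(0,1)$ and independent of $u$. Its squared norm is $V_\nu(r)/r^2$. In c), it is supported on an interval of length $2L+r$, which gives the lower bound. If $q\in L^2$, it converges to $q$ in $L^2$. Conversely, if it is bounded in $L^2$ along a sequence $r\to0$, it has a weak limit point in $L^2$, and this is a density of $\nu$ because $u-r\xi\to u$. This proves d). Finally, e) follows by integrating $\var\{\wnu((z,z+r])\}\le\nu((z,z+r])/N$. \fin

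\noi\textsc{Proof of Proposition 2.1.} By Lemma A.1 a) and c), $V(r)/r^4$ is continuous, tends to $\infty$ at zero and tends to $0$ at infinity, so $r_n$ exists. The remaining claims follow from Lemma A.1 c) and d), since $nr_n^3=V(r_n)/r_n$ and $nr_n^2=V(r_n)/r_n^2$. \fin

\medskip
In the next three lemmas we consider one population and drop the subscript $i$, although $V$ still denotes the sum over both populations. Write $N=n_i$, $O=\{j:\delta_j=1\}$ and $\wbh=\wbbe-\bbe$. Let $\wnu$ be the empirical measure of $u_1,\dots,u_N$ and let $\itX$ be the $\sigma$--field generated by all the $(\bx_j,\delta_j)$. Then $\wF_{\conv}(t)=\wF(t,\wbh)$, where, for $\theta=(t,\bh)$,
$$\wF(\theta)=\frac1m\sum_{j\in O}\psi_j(\theta)\,,\qquad
\psi_j(\theta)=\frac1N\sum_{\ell=1}^N\indica\left\{\epsilon_j+u_\ell+\bh\trasp(\bx_\ell-\bx_j)\le t\right\}.$$
Given $\itX$, the processes $\psi_j$ are independent. Put $\overline F(\theta)=\esp\{\wF(\theta)\,|\,\itX\}$ and $Z=\wF-\overline F$. The event $\{m\ge Np/2\}$ belongs to $\itX$, and its complement has probability at most $C/n$. All expectations involving $Z$ or $\overline F$ are understood to be restricted to this event, on which $1/m\le C/n$. Finally, let $\|\theta\|=\max(|t|,\|\bh\|)$ and $\Theta_\rho=\{\theta:\|\theta-(c,\mathbf 0)\|\le\rho\}$.

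The first lemma is the key step. Its covering argument is a weighted form of the one used for averages of VC classes by Nolan and Pollard (1987). The weights allow us to replace the usual factor $\rho^{1/2}$ by $V(\rho)^{1/2}$.

\noi\textbf{Lemma A.2.} \textsl{Assume \ref{C1} and \ref{C2}.}
\begin{itemize}
\item[a)] \textsl{For $\rho\ge r_n$, $\esp\sup_{\theta,\theta'\in\Theta_\rho}|Z(\theta)-Z(\theta')|\le C\{V(\rho)/n\}^{1/2}$. With no restriction on $\theta$ and $\theta'$, the bound is $Cn^{-1/2}$.}
\item[b)] \textsl{For each $M\ge1$,}
$$\lim_{\eta\to0}\limsup_{n\to\infty}\ r_n^{-2}\,\esp\sup\left\{|Z(\theta)-Z(\theta')|:\theta,\theta'\in\Theta_{Mr_n},\ \|\theta-\theta'\|\le\eta r_n\right\}=0\,.$$
\end{itemize}

\noindent\textsc{Proof.} Let $A_\theta$ be the set of pairs $(j,\ell)$, $j\in O$, for which the indicator in $\psi_j(\theta)$ equals one. For $\theta,\theta'\in\Theta_\rho$, the symmetric difference $A_\theta\triangle A_{\theta'}$ is contained in $R=\{(j,\ell):j\in O,\ |\epsilon_j+u_\ell-c|\le3\rho\}$. Define
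$$e_j=\frac1N\#\{\ell:(j,\ell)\in R\}=\wnu\big([c-\epsilon_j-3\rho,\,c-\epsilon_j+3\rho]\big)\,,\qquad S^2=\sum_{j\in O}e_j^2\,.$$
For $\rho\ge r_n$ we have $V(\rho)/\rho\ge nr_n^3\ge1/(Cn)$. Hence, using Lemma A.1 and $g\le L$,
\begin{equation}\label{ES}
\esp V_{\wnu}(6\rho)\le CV(\rho)\,,\qquad \esp S^2\le nL\,\esp V_{\wnu}(6\rho)\le CnV(\rho)\,.
\end{equation}
If $S>0$, let $Q$ be the probability measure that gives mass $e_j/(NS^2)$ to each $(j,\ell)\in R$. Since $|\psi_j(\theta)-\psi_j(\theta')|\le e_j$,
\begin{align*}
\varrho(\theta,\theta')^2:=\sum_{j\in O}\{\psi_j(\theta)-\psi_j(\theta')\}^2
&\le\sum_{j\in O}\frac{e_j}N\,\#\{\ell:(j,\ell)\in A_\theta\triangle A_{\theta'}\}\\
&=S^2\,Q(A_\theta\triangle A_{\theta'})\,.
\end{align*}
The sets $A_\theta$ are traces of half--spaces of $\real^{d+1}$ on the points $(\epsilon_j+u_\ell,\bx_\ell-\bx_j)$. By the covering bound for VC classes (VW, Theorem 2.6.4), $\Theta_\rho$ can be covered by $(CS/v)^C$ balls of $\varrho$--radius $v$, for $0<v\le S$.

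Let $\Pi$ be a non--random set of pairs from $\Theta_\rho$, and put $\Delta=\sup_\Pi\varrho\le S$. We apply symmetrization given $\itX$ and then the entropy bound for sub--Gaussian processes (VW, Lemma 2.3.6 and Corollary 2.2.8). This gives
\begin{equation}\label{chain}
\esp\sup_\Pi|Z(\theta)-Z(\theta')|\le\frac Cn\,\esp\int_0^\Delta\sqrt{\log(CS/v)}\,dv
\le\frac Cn\,\esp\sqrt{S\Delta}\le\frac Cn\left(\esp S^2\;\esp\Delta^2\right)^{1/4}.
\end{equation}
The first claim in a) follows from \eqref{ES} and $\Delta\le S$. For the second one, take $R$ to be the set of all pairs, so that $S^2=m$.

To prove b), let $\rho=Mr_n$ and $\eta\le1/12$, and let $\Pi$ be the set of pairs in the statement. Choose an $\eta r_n$--net $\theta_k=(t_k,\bh_k)$, $1\le k\le K$, of $\Theta_\rho$, with $K$ independent of $n$. Both members of a pair in $\Pi$ lie within $2\eta r_n$ of some $\theta_k$. Then $|\psi_j(\theta)-\psi_j(\theta')|\le e_{jk}$, where $e_{jk}$ is the mass that the empirical measure $\wnu_k$ of the points $u_\ell+\bh_k\trasp\bx_\ell$ gives to the closed interval with centre $t_k+\bh_k\trasp\bx_j-\epsilon_j$ and length $12\eta r_n$. Thus $\Delta^2\le\max_k\sum_{j\in O}e_{jk}^2$.

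Since $|\bh_k\trasp\bx_\ell|\le\rho$, we have $V_{\wnu_k}(r_n)\le V_{\wnu_k}(\rho)\le\widehat V:=V_{\wnu}(3\rho)$. Lemma A.1 a) and b) then give
$$\esp(e_{jk}^2\,|\,\itX)\le LV_{\wnu_k}(12\eta r_n)\le12L\eta\,\widehat V\,,\qquad e_{jk}^2\le4\widehat V/r_n\,.$$
Therefore, given $\itX$, the sum $\sum_je_{jk}^2$ has mean at most $Cn\eta\widehat V$ and variance at most $Cn\widehat V^2/r_n$. Bounding the expected maximum by the largest mean plus the sum of the standard deviations, and using \eqref{ES}, we get
$$\esp\Delta^2\le CnV(\rho)\left\{\eta+K(nr_n)^{-1/2}\right\}.$$
As $V(\rho)\le4M^2nr_n^4$, the right hand side of \eqref{chain} is at most $CMr_n^2\{\eta+K(nr_n)^{-1/2}\}^{1/4}$. The result follows since $nr_n\to\infty$. \fin

\noi\textbf{Lemma A.3.} \textsl{Under \ref{C1} and \ref{C2}, for all $\rho,v>0$,}
\begin{gather*}
\esp\sup_{|t-c|\le\rho,\ \|\bh\|\le v}\left|\overline F(t,\bh)-\overline F(c,\bh)-F(t)+F(c)\right|\le C\rho\,(v+n^{-1/2})\,,\\
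\esp\sup_{t\in\real,\ \|\bh\|\le v}\left|\overline F(t,\bh)-F(t)\right|\le C(v+n^{-1/2})\,.
\end{gather*}

\noindent\textsc{Proof.} We have
\begin{equation}\label{deriv}
\frac{\partial}{\partial t}\overline F(t,\bh)=\frac1{mN}\sum_{j\in O}\sum_{\ell=1}^N g\left(t-u_\ell-\bh\trasp(\bx_\ell-\bx_j)\right).
\end{equation}
For $\|\bh\|\le v$, this differs from $f(t)$ by at most
$$\frac1N\sum_\ell\omega_g(t-u_\ell,2v)+\Big|\frac1N\sum_\ell g(t-u_\ell)-f(t)\Big|\,,$$
which does not depend on $\bh$ and has mean at most $2Lv+LN^{-1/2}$. Integrating over $[c-\rho,c+\rho]$ gives the first bound. For the second one, note that $|\overline F(t,\bh)-\overline F(t,\mathbf 0)|\le2Lv$ and that $|\overline F(t,\mathbf 0)-F(t)|$ is at most the Kolmogorov distance between $\wnu$ and $\nu$. \fin

\noi\textsc{Proof of Theorem 3.1.} Let $E$ be the event on which $m_i\ge n_ip_i/2$ and $\|\wbh_i\|\le br_n$ for $i=D,H$. Put $\Gamma(t)=\wJ(t)-\wJ(c)-J(t)+J(c)$. Since $\wJ(\wc)\ge\wJ(c)$, \ref{C3} implies that $\Gamma(\wc)\ge\min\{(\wc-c)^2,1\}/L$.

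Let $\rho_k=2^kMr_n$. By Lemma A.1 a) and \eqref{defr}, $\{V(\rho_k)/n\}^{1/2}\le2\rho_kr_n$. Using also $n^{-1/2}\le Cr_n$ and $br_n\le\rho_k$, Lemmas A.2 a) and A.3 give
$$\esp\Big\{\indica_E\sup_{|t-c|\le\rho_k}|\Gamma(t)|\Big\}\le Cb\,\rho_k\,r_n\,,\qquad
\esp\Big\{\indica_E\sup_{t\in\real}|\Gamma(t)|\Big\}\le Cb\,r_n\,.$$
If $\rho_{k-1}<|\wc-c|\le\min(\rho_k,1)$, the first supremum is at least $\rho_k^2/(4L)$. If $|\wc-c|>1$, the second one is at least $1/L$. By Markov's inequality,
$$\prob\left(E\cap\{|\wc-c|>Mr_n\}\right)\le\sum_{k\ge1}\frac{Cb}{2^kM}+Cb\,r_n\,.$$
Adding $\prob(E^c)$ and using $r_n\le(2/n)^{1/3}$, we obtain the stated bound. Finally, \ref{C2} implies that $f_D$ and $f_H$ are $L$--Lipschitz. As $J'(c)=0$, it follows that $J(c)-J(\wc)\le L(\wc-c)^2$. \fin

\medskip
To prove Theorem 3.2 we need a local expansion. From now until the end of that proof, $r$ denotes any sequence with $r\asymp r_n$, so that $V(r)\asymp nr^4$. For a measure $\mu$, write $\mu^s(z)=\mu((-\infty,z+rs])-\mu((-\infty,z])$. For one population, define
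\begin{align*}
Y_n(s)&=r^{-2}\left\{Z(c+rs,\wbh)-Z(c,\wbh)\right\},\\
G_n(s)&=\frac1{Npr^2}\sum_{j=1}^N\delta_j\left\{\nu^s(c-\epsilon_j)-\esp\,\nu^s(c-\epsilon)\right\},\\
\Lambda_n&=\frac1N\sum_{\ell=1}^N\{g(c-u_\ell)-f(c)\}-\bga\trasp\wbh\,.
\end{align*}

\noi\textbf{Lemma A.4.} \textsl{Under the assumptions of Theorem 3.2, uniformly for $s$ in compact sets,}
\begin{equation}\label{local}
\frac{\wF_{\conv}(c+rs)-\wF_{\conv}(c)}{r^2}=\frac{F(c+rs)-F(c)}{r^2}+Y_n(s)+\frac{s\Lambda_n}r+o_\prob(1)\,.
\end{equation}
\textsl{The processes $Y_n$ are asymptotically equicontinuous on compact sets, and $Y_n(s)-G_n(s)\convprob0$ for each $s$.}

\noi\textsc{Proof.} Note that $\wbh=O_\prob(r)$. Expand each term of \eqref{deriv} around $c-u_\ell$, and $f$ around $c$. The uniform continuity of $g'$ and the law of large numbers give $\partial\overline F(t,\wbh)/\partial t-f(t)=\Lambda_n+o_\prob(r)$, uniformly for $|t-c|\le Mr$. Integrating in $t$ proves \eqref{local}. The equicontinuity follows from Lemma A.2 b).

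By the same lemma and a finite covering argument, it is enough to prove the last claim with $\wbh$ replaced by $\bh=r\bk$, for a fixed $\bk$. If the design is not regular, then $\wbh=o_\prob(r)$ by Proposition 2.1, and only $\bk=\mathbf 0$ is needed. We take $s>0$, the other case being analogous.

Let $\nu_{\bh}$ be the law of $u+\bh\trasp\bx$ and $\wnu_{\bh}$ its empirical version. Then
$$\psi_j(c+rs,\bh)-\psi_j(c,\bh)=\wnu_{\bh}^s(c-\epsilon_j+\bh\trasp\bx_j)\,.$$
Hence, given $\itX$, the variable $Y_n(s)-(Np/m)\,G_n(s)$ is centred and has variance at most
$$\frac L{mr^4}\,\sup_{|v|\le\|\bh\|}\left\|\wnu_{\bh}^s(\cdot+v)-\nu^s\right\|_2^2\,.$$
Since $m/(Np)\convprob1$ and $\var G_n(s)\le LV(rs)/(Npr^4)=O(1)$, it remains to show that the supremum is $o_\prob(V(r))$. By Lemma A.1 c) and e), $\esp\|\wnu_{\bh}^s-\nu_{\bh}^s\|_2^2\le rs/N=o(V(r))$. This settles the case $\bk=\mathbf 0$.

For a regular design, $V(r)\asymp r^2$. As translations are continuous in $L^2$, it is then enough to show that $\nu_{\bh}^s/r\to sq$ in $L^2$ for every $\bk$. Let $0<\eta<s/2$, and let $T$ be a random variable with finitely many values such that $|T-\bk\trasp\bx|\le\eta$. Then
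$$\prob\big(z+r\eta<u+rT\le z+r(s-\eta)\big)\le\nu_{\bh}^s(z)\le\prob\big(z-r\eta<u+rT\le z+r(s+\eta)\big)\,.$$
On each event $\{T=t\}$, $u$ has a sub--density bounded by $q$, hence in $L^2$, and these sub--densities add up to $q$. So the two bounds, divided by $r$, converge in $L^2$ to $(s-2\eta)q$ and $(s+2\eta)q$. Letting $\eta\to0$ concludes the proof. \fin

\noi\textsc{Proof of Theorem 3.2.} By Theorem 3.1, $\widehat s=(\wc-c)/r$ is bounded in probability. It maximizes $M_n(s)=r^{-2}\{\wJ(c+rs)-\wJ(c)\}$. By Lemma A.4, uniformly on compact sets,
\begin{equation}\label{Mn}
M_n(s)=Y_{H,n}(s)-Y_{D,n}(s)+s\,(\Lambda_{H,n}-\Lambda_{D,n})/r-\kappa s^2+o_\prob(1)\,.
\end{equation}

a) Take $r=n^{-1/2}$. Since $\|\nu^s-rsq\|_2=o(r)$, $g$ is bounded and $\esp\,q(c-\epsilon)=f(c)$, a variance computation gives
$$G_n(s)=\frac{s\sqrt n}{Np}\sum_{j=1}^N\delta_j\{q(c-\epsilon_j)-f(c)\}+o_\prob(1)\,.$$
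Let $\overline\phi_i$ be the average of $\phi_i$ over the $i$--th sample and $U_n=\sqrt n\,(\overline\phi_H-\overline\phi_D)$. From \eqref{Mn}, \ref{C5} and Lemma A.4, $M_n(s)=sU_n-\kappa s^2+o_\prob(1)$ uniformly on compact sets. The inequality $M_n(\widehat s)\ge M_n(U_n/(2\kappa))$ then gives $\widehat s=U_n/(2\kappa)+o_\prob(1)$, and the Central Limit Theorem applies. Moreover, $\esp(\phi_i\,|\,\epsilon_i)=q_i(c-\epsilon_i)-f_i(c)$ is not constant, because $q_i$ is a compactly supported density and $g_i>0$. Thus $\sigma^2>0$.

b) The function $W$ is continuous and non--decreasing, and $W(v)\le Cv$ for all $v>0$. Since $g_i$ is positive and continuous and $\nu_i$ has compact support, $V(v)/C\le W(v)\le CV(v)$ for $v\le1$. Hence $a_n$ exists, $a_n\to0$ and $na_n^4\asymp V(a_n)$. If $a_n\ge r_n$, Lemma A.1 a) gives $na_n^4\le C(a_n/r_n)^2nr_n^4$, so $a_n\le Cr_n$. Exchanging their roles, we get $a_n\asymp r_n$, and we take $r=a_n$.

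The functions $s\mapsto W(rs)/W(r)$ are non--decreasing and locally uniformly bounded, so Helly's theorem provides the subsequences. By Lemma A.1 a), any limit satisfies
\begin{equation}\label{wlow}
w(s)\ge\min(s^2,1)/C\,.
\end{equation}
We work along such a subsequence. Since $\sqrt n\,r\to\infty$, the terms $\Lambda_{i,n}/r$ in \eqref{Mn} are $o_\prob(1)$. For $s'<s$,
$$\var\{G_n(s)-G_n(s')\}=\frac1{Npr^4}\left\{\int g(c+rs'-z)\,\nu\big((z,z+r(s-s')]\big)^2dz-O(r^2)\right\}.$$
Here $r^2=o(nr^4)$, and replacing $g(c+rs'-z)$ by $g(c-z)$ changes the integral by $O(rV(r))=o(nr^4)$. Adding over the populations, the increment of $G_{H,n}-G_{D,n}$ has variance
$$\frac{W(r(s-s'))}{nr^4}+o(1)\to\kappa^2\,w(s-s')\,.$$
By Lemma A.1 b), for fixed $s$, the independent summands of $G_n(s)$ are uniformly of order $\{V(r)/r\}^{1/2}/(nr^2)\asymp(nr)^{-1/2}\to0$, so Lindeberg's condition holds. Together with Lemma A.4, this shows that $M_n$ converges weakly, in the uniform norm on compact sets, to $\kappa\{B_w(s)-s^2\}$, where $B_w$ has continuous paths.

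The increments of $B_w$ are stationary and $\esp\sup_{|s|\le1}|B_w(s)|<\infty$. Hence $\esp\sup_{|s|\le2^k}|B_w(s)|\le C2^k$. Dividing by $4^k$ and summing over $k$ shows that $B_w(s)/s^2\to0$ almost surely as $|s|\to\infty$. Thus $B_w(s)-s^2$ has a maximizer $S_w$. A continuous Gaussian process on $\real$ whose increments have positive variance has almost surely at most one maximizer (Kim and Pollard, 1990, Lemma 2.6), so $S_w$ is unique by \eqref{wlow}. The argmax theorem (VW, Theorem 3.2.2) now gives $\widehat s\convdist S_w$. The law of $S_w$ is symmetric because $B_w(-\,\cdot)$ has the same law as $B_w$.

It remains to show that $\pi_0=\prob(S_w=0)$ is zero. As in Cattaneo \textsl{et al.} (2025), we use shift invariance, but we do not need their Cameron--Martin condition. For each $t$, the event
$$E_t=\{B_w(t+s)-B_w(t)\le s^2\ \mbox{ for all } s\}$$
has probability $\pi_0$. On $E_t\cap E_{t'}$ we have $|B_w(t)-B_w(t')|\le(t-t')^2$. By \eqref{wlow}, this has probability at most $C|t-t'|$ when $0<|t-t'|\le1$. Bonferroni's inequality for $K$ distinct points of $[0,\eta]$ gives $1\ge K\pi_0-CK^2\eta$. Letting $\eta\to0$ and then $K\to\infty$, we obtain $\pi_0=0$. \fin

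\noi\textsc{Proof of Corollary 3.1.} By Theorem 3.2, every subsequence of $(\wc-c)/r_n$ has a further subsequence that converges to a symmetric law with no atom at zero. This gives a), and shows that $\prob(\wc>c)$ and $\prob(\wc<c)$ both tend to $1/2$. Part b) follows from a), Theorem 3.1 and Proposition 2.1. In c), the $\wc_k$ are independent, and the interval misses $c$ exactly when all of them lie strictly on the same side of $c$. The probability of this event tends to $2^{1-K}$. The bound on the length follows from Theorem 3.1, since $r_{n'}\asymp r_n$ when $n'\asymp n$, by the argument used for $a_n$. \fin

\noi\textsc{Proof of Theorem 3.3.} We use Le Cam's two point method, with a perturbation of the error density shaped like the law of the index. Let $r=r_n$, choose the population $i$ for which $v=V_{\nu_i}(r)$ is larger, and drop the subscript. Then $v\ge nr^4/2$ and $v\ge r^2/C$. Define
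$$k(z)=\esp(r-|z-u|)_+=\int_{z-r}^z\nu((t,t+r])\,dt\,.$$
The first expression gives $\int k=r^2$, $\esp\,k(u)=v$ and $|k'(z)|\le\nu([z-r,z+r])$ almost everywhere. The second one gives $\|k\|_2^2\le r^2v$ and $\sup k\le(rv)^{1/2}$. Fix a smooth compactly supported density $\zeta$ that vanishes on $[c-L,c+L]$. For a small constant $b\in(0,1)$, put
$$\varphi(e)=\frac{b\,r}v\left\{k(c-e)-r^2\zeta(e)\right\}.$$
The pair $g^{(n)}$ is obtained by adding $\varphi$ to $g_i$. In what follows, $C$ does not depend on $b$.

The function $\varphi$ has integral zero, is supported in a fixed compact set and satisfies $\sup|\varphi|\le Cb\,r^{1/2}$. As $g_i$ is positive and continuous, $g_i+\varphi$ is a density for large $n$. It converges uniformly to $g_i$ and has bounded second moment. Moreover,
$$\int\frac{\varphi^2}{g_i}\le\frac{Cb^2r^2}{v^2}\,(r^2v+r^4)\le\frac{Cb^2r^4}v\le\frac{Cb^2}n\,.$$
The data are a function of the errors and of variables that are independent of them and have the same law under both pairs. Hence the $\chi^2$ divergence between the two laws of the data is at most $\exp(Cb^2)-1$. For $b$ small, their total variation distance is at most $1/2$.

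We next check \ref{C2}. Let $u'$ be an independent copy of $u$. For $\rho\le r$, the bound on $k'$ and Lemma A.1 a) and b) give, for every $z$,
$$\esp\,\omega_k(z+u',\rho)\le\rho\,\prob(|u-u'-z|\le2r)\le C\rho\,v/r\,.$$
For $\rho>r$ we have $\omega_k(z,\rho)\le\sum_{|j|<\lceil\rho/r\rceil}\omega_k(z+jr,r)$, a sum with at most $3\rho/r$ terms, so the bound $C\rho v/r$ still holds. Since $r^3/v\le Cr$, we conclude that
\begin{equation}\label{meanlip}
\sup_t\esp\,\omega_\varphi(t-u,\rho)\le Cb\,\rho\qquad\mbox{for all }\rho>0\,.
\end{equation}
Thus $g^{(n)}$ satisfies \ref{C2} with a constant that does not depend on $n$. The ordinary Lipschitz constant of $\varphi$ is at most $(br/v)\sup_z\nu([z-r,z+r])+Cr$, which is bounded under the last assumption of the theorem.

Let $J_n$ be the Youden function under $g^{(n)}$. Then $\sup|J_n-J|\le\int|\varphi|\to0$ and
$$J_n'(t)-J'(t)=\pm\,\esp\,\varphi(t-u)\,.$$
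By \eqref{meanlip}, this difference is $Cb$--Lipschitz. Choose $0<\rho_0\le1$ such that $J''\le-\kappa$ on $I=[c-\rho_0,c+\rho_0]$, and take $b$ so small that $Cb\le\kappa/2$. The difference quotients of $J_n'$ on $I$ are then at most $-\kappa/2$. By \ref{C3} and the uniform convergence, $J_n$ has a maximizer $c_n\to c$. For large $n$,
$$J_n(c_n)-J_n(t)\ge\frac\kappa4(t-c_n)^2\quad\mbox{on } I\,,\qquad J_n(c_n)-J_n(t)\ge\frac{\rho_0^2}{2L}\quad\mbox{outside } I\,.$$
Hence $g$ and $g^{(n)}$ belong to $\mathcal P(L')$ for some $L'$.

Finally, $\zeta(c-u)=0$, so that $|J_n'(c)|=(br/v)\,\esp\,k(u)=br$. Since $J_n'$ is $C$--Lipschitz and vanishes at $c_n$, we get $|c_n-c|\ge br/C$. With $\eta=b/(2C)$, the events $\{|T_n-c|<\eta r\}$ and $\{|T_n-c_n|<\eta r\}$ are disjoint. The two error probabilities therefore add up to at least one minus the total variation distance, which is at least $1/2$. \fin

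\small
\section*{References}
\begin{description}
\item Bianco, A. M., Boente, G., Gonz\'alez--Manteiga, W. and P\'erez--Gonz\'alez, A. (2022). Estimators for covariate-adjusted ROC curves with missing biomarkers values. arXiv:2201.06483.

\item Cattaneo, M. D., Cox, G. F., Jansson, M. and Nagasawa, K. (2025). Continuity of the distribution function of the argmax of a Gaussian process. arXiv:2501.13265.

\item Chernoff, H. (1964). Estimation of the mode. \textsl{Annals of the Institute of Statistical Mathematics}, \textbf{16}, 31-41.

\item de Paula, R., Mouri\~no, H. and Dias Domingues, T. (2026). Parametric ROC analysis and optimal cutoff selection under scale mixtures of skew-normal distributions: a decision-theoretic framework with asymptotic inference. arXiv:2605.07829.

\item Escanciano, J. C. and Jacho--Ch\'avez, D. T. (2012). $\sqrt n$-uniformly consistent density estimation in nonparametric regression models. \textsl{Journal of Econometrics}, \textbf{167}, 305-316.

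\item Fluss, R., Faraggi, D. and Reiser, B. (2005). Estimation of the Youden index and its associated cutoff point. \textsl{Biometrical Journal}, \textbf{47}, 458-472.

\item Frees, E. W. (1994). Estimating densities of functions of observations. \textsl{Journal of the American Statistical Association}, \textbf{89}, 517-525.

\item Hsieh, F. and Turnbull, B. W. (1996). Nonparametric methods for evaluating diagnostic tests. \textsl{Statistica Sinica}, \textbf{6}, 47-62.

\item Kim, J. and Pollard, D. (1990). Cube root asymptotics. \textsl{Annals of Statistics}, \textbf{18}, 191-219.

\item Kuchibhotla, A. K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. \textsl{Journal of the Royal Statistical Society, Series B}, \textbf{86}, 586-622.

\item Liu, S., Tian, Q., Wang, C. and Li, P. (2026). Semiparametric joint inference for sensitivity and specificity at the Youden-optimal cut-off. arXiv:2602.23045.

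\item McKeague, I. W. and Sen, B. (2010). Fractals with point impact in functional linear regression. \textsl{Annals of Statistics}, \textbf{38}, 2559-2586.

\item Merkl, F. and Mohammadi, L. (2007). Optimal third root asymptotic bounds in the statistical estimation of thresholds. \textsl{Annals of Statistics}, \textbf{35}, 2193-2218.

\item M\"uller, U. U. (2009). Estimating linear functionals in nonlinear regression with responses missing at random. \textsl{Annals of Statistics}, \textbf{37}, 2245-2277.

\item M\"uller, U. U. (2012). Estimating the density of a possibly missing response variable in nonlinear regression. \textsl{Journal of Statistical Planning and Inference}, \textbf{142}, 1198-1214.

\item Nolan, D. and Pollard, D. (1987). U-processes: rates of convergence. \textsl{Annals of Statistics}, \textbf{15}, 780-799.

\item Schick, A. and Wefelmeyer, W. (2009). Convergence rates of density estimators for sums of powers of observations. \textsl{Metrika}, \textbf{69}, 249-264.

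\item Schick, A. and Wefelmeyer, W. (2013). Uniform convergence of convolution estimators for the response density in nonparametric regression. \textsl{Bernoulli}, \textbf{19}, 2250-2276.

\item Sherman, R. P. (1993). The limiting distribution of the maximum rank correlation estimator. \textsl{Econometrica}, \textbf{61}, 123-137.

\item St{\o}ve, B. and Tj{\o}stheim, D. (2012). A convolution estimator for the density of nonlinear regression observations. \textsl{Scandinavian Journal of Statistics}, \textbf{39}, 282-304.

\item Sued, M. and Yohai, V. (2013). Robust location estimation with missing data. \textsl{Canadian Journal of Statistics}, \textbf{41}, 111-132.

\item van der Vaart, A. W. and Wellner, J. A. (1996). \textsl{Weak Convergence and Empirical Processes}. Springer, New York.

\item Wefelmeyer, W. (undated). Nonregular convergence rates for estimators in regression models. Colloquium abstract, Universit\"at Hamburg.

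\item Youden, W. J. (1950). Index for rating diagnostic tests. \textsl{Cancer}, \textbf{3}, 32-35.

\item Yuan, M., Li, P. and Wu, C. (2021). Semiparametric inference of the Youden index and the optimal cut-off point under density ratio models. \textsl{Canadian Journal of Statistics}, \textbf{49}, 965-986.
\end{description}

\end{document}
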